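# A Short Proof of the Convergence Rate for Gaussian Copula Estimation with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation of a non-paranormal correlation matrix when each entry of the data is missing with probability $\delta$. Wang, Fazayeli, Chatterjee and Banerjee showed that their DoPinG estimators, based on Kendall's tau or Spearman's rho, have elementwise error $O(\frac{1}{1-\delta}\sqrt{\frac{\log p}{n}})$. We give one short proof for both estimators. It has three steps: (1) write the two estimators as a single formula; (2) prove a tail bound valid for every number of observed samples; (3) average this bound over the missing values. The proof needs no lower bound on the pairwise sample sizes, no splitting of Spearman's rho into U-statistics, and no formula for its bias. It gives the original constants with a smaller failure probability, and it removes the sample size condition for Spearman's rho.

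## 1 Introduction

Sparse precision estimators such as CLIME [1] take an estimated correlation matrix as input, and their guarantees depend on its elementwise error. For fully observed non-paranormal data, [8] and [13] bounded this error for estimators built from rank correlations. For incomplete Gaussian data, [6] proposed computing each entry from the samples available for it. The double plug-in Gaussian (DoPinG) copula estimators of [11] combine the two ideas. The main result of [11], given there as Theorems 1 and 2, is an explicit elementwise error bound for these estimators.

The proof in [11], which is the only one we know for this result, adapts the analysis of [8]. It splits Spearman's rho into two U-statistics and inverts an exact formula for its mean. These steps require enough samples, and the full-data bounds for Spearman's rho in [8, 13] also carry sample size conditions. With missing values, each pair of variables has its own random sample size. The proof therefore also needs an event on which all these sizes are large, and a lemma to control a union bound that is itself random.

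In this paper, we avoid those steps by proving a tail bound that holds for every sample size, including zero. When the sample is too small for the bias to be negligible, the bound exceeds one and holds trivially. Otherwise the crudest estimate of the bias is enough. Since there are no exceptional sample sizes, the missing values are handled by taking one expectation.

The tools are known. The representation of rank correlations by signs goes back to [4], and [9] treats Spearman's rho as a single statistic of order three, in parallel with Kendall's tau. Our Lemma 3.1 is a special case of an inequality of [3, 12], and its proof is Finner's Hölder argument [2], as used in [10, 12]. We include that proof in full. Our contribution is the short route from these tools to the theorem of [11].

Section 2 defines the model and the estimators. Section 3 contains the proof, Section 4 compares it with the original, and Section 5 concludes.

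## 2 Gaussian Copula Estimation with Missing Values

Let $p\ge2$, and let $x_1,\dots,x_n$ be independent copies of a vector $X$ such that $(f_1(X_1),\dots,f_p(X_p))\sim N_p(0,\Sigma^0)$. Here the $f_j$ are increasing and $\Sigma^0$ is a positive definite correlation matrix.

The matrix $B=[b_{ij}]$ indicates which entries $x_i^j$ are observed. Its entries are independent of each other and of the data, with $\mathbb P(b_{ij}=1)=1-\delta$ and $0\le\delta<1$. For $j\ne k$, call sample $i$ *complete* if $b_{ij}b_{ik}=1$. The number $n_{jk}$ of complete samples is binomial, with mean
$$\mu=(1-\delta)^2n .$$

Both estimators below have unit diagonal and entries in $[-1,1]$. Their formulas require $n_{jk}\ge2$. When $n_{jk}\le1$, the entry may be given any value in $[-1,1]$. We write $\|A\|_\infty=\max_{jk}|A_{jk}|$.

### 2.1 Kendall's tau with missing values

With the sum running over complete samples,
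$$\hat\tau_{jk}=\frac{\sum_{i\ne i'}\operatorname{sign}(x_i^j-x_{i'}^j)\operatorname{sign}(x_i^k-x_{i'}^k)}{n_{jk}(n_{jk}-1)},\qquad \hat S^\tau_{jk}=\sin\Big(\frac\pi2\hat\tau_{jk}\Big).$$

### 2.2 Spearman's rho with missing values

Let $r_i^j$ and $r_i^k$ be the ranks of $x_i^j$ and $x_i^k$ among the complete samples, and let $\bar r=(n_{jk}+1)/2$. Then
$$\hat\rho_{jk}=\frac{\sum_i(r_i^j-\bar r)(r_i^k-\bar r)}{(n_{jk}^3-n_{jk})/12},\qquad \hat S^\rho_{jk}=2\sin\Big(\frac\pi6\hat\rho_{jk}\Big).$$
This $\hat\rho_{jk}$ is the sample correlation of the ranks. Indeed, ties have probability zero, so the denominator equals both $\sum_i(r_i^j-\bar r)^2$ and $\sum_i(r_i^k-\bar r)^2$.

## 3 Theoretical Analysis

We treat the two estimators together. Set $d=2$ for $\hat S=\hat S^\tau$ and $d=3$ for $\hat S=\hat S^\rho$. Put $\kappa=(d-1)^2\pi$, which is $\pi$ or $4\pi$.

Fix $j\neq k$ and the pattern $B$, and write $\mathbb P_X,\mathbb E_X$ for probability and expectation over the data. Let $N=n_{jk}$ and $\sigma=\Sigma^0_{jk}$. Applying $f_j$ and $f_k$ to the complete samples almost surely preserves their ranks. It produces independent standard Gaussian pairs $(y_i,z_i)$, $1\le i\le N$, with correlation $\sigma$.

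For $N\ge2$, let $a$ range over the $M=N^d-N$ tuples in $\{1,\dots,N\}^d$ whose entries are not all equal. Define
$$h_a=\operatorname{sign}(y_{a_1}-y_{a_2})\operatorname{sign}(z_{a_1}-z_{a_d}),\qquad T=\frac1M\sum_a h_a .$$
For $d=2$, we have $T=\hat\tau_{jk}$. For $d=3$, we have $T=\hat\rho_{jk}/3$, because $\sum_l\operatorname{sign}(y_i-y_l)=2(r_i^j-\bar r)$, likewise for $z$, and the omitted tuples would contribute zero. So in both cases
$$\hat S_{jk}=(d-1)\sin\frac{\pi T}2,\qquad \sigma=(d-1)\sin\frac{\pi\theta}2,\qquad\text{where }\ \theta=\frac2\pi\arcsin\frac{\sigma}{d-1}. \tag{1}$$

Moreover,
$$\mathbb E_Xh_a=\theta\quad\text{whenever the entries of $a$ are distinct.} \tag{2}$$
This is Sheppard's classical formula (see [7]). The two differences in $h_a$ are centered and jointly Gaussian, with correlation $c=\sigma/(d-1)$. Up to scale, they are the projections of a standard planar Gaussian on two directions at angle $\arccos c$. By rotation invariance their signs differ with probability $(\arccos c)/\pi$, which gives (2).

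We first show that $T$ concentrates around its mean.

**Lemma 3.1** *For $N\ge2$ and $s>0$,*
$$\mathbb P_X\big(|T-\mathbb E_XT|>s\big)\le2\exp\Big(-\frac{Ns^2}{2d}\Big).$$

*Proof:* Put $w=N/(dM)$. By symmetry, all indices occur in equally many tuples, so each occurs in at most $dM/N=1/w$ of them.

Let $g_a$ be a positive bounded function of the samples listed in $a$, and let $\mathbb E_i$ integrate over sample $i$ alone. In $\prod_a g_a^w$, the factors that involve sample $i$ have exponents summing to at most one. Hölder's inequality therefore gives $\mathbb E_i\prod_a g_a^w\le\prod_a(\mathbb E_ig_a)^w$. Each $\mathbb E_ig_a$ still depends only on samples listed in $a$, so we may apply this for $i=1,\dots,N$ in turn:
$$\mathbb E_X\prod_a g_a^w\le\prod_a(\mathbb E_Xg_a)^w .$$

Take $g_a=\exp(\pm s(h_a-\mathbb E_Xh_a))$, with the same sign for all $a$. Hoeffding's lemma [5] states that $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2/2}$ for every real $t$ and every random variable $h\in[-1,1]$. Hence
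$$\mathbb E_X\exp\Big(\pm\frac{Ns}{d}(T-\mathbb E_XT)\Big)\le\exp\Big(\frac{Ns^2}{2d}\Big).$$
Markov's inequality, applied once for each sign, finishes the proof. ∎

### 3.1 A Tail Bound for Every Sample Size

**Lemma 3.2** *For every $N\ge0$ and $u>0$,*
$$\mathbb P_X\big(|\hat S_{jk}-\sigma|>\kappa u\big)\le2e^{-Nu^2}. \tag{3}$$

*Proof:* The left side is zero if $\kappa u\ge2$, and the right side exceeds one if $Nu^2\le2/3$. So assume that $\kappa u<2$ and $Nu^2>2/3$. Then $u<2/3$, which forces $N\ge2$. Since the sine is 1-Lipschitz, (1) shows that the event in (3) implies
$$|T-\theta|>2(d-1)u .$$

If $d=2$, then $\mathbb E_XT=\theta$ by (2), and Lemma 3.1 with $s=2u$ gives (3).

If $d=3$, then $u<1/6$, so $Nu>4$. The fraction of tuples with a repeated entry is $1-N(N-1)(N-2)/M=3/(N+1)$. By (2) and $|h_a-\theta|\le2$,
$$|\mathbb E_XT-\theta|\le\frac{6}{N+1}<\frac{3u}2 .$$
The event thus implies $|T-\mathbb E_XT|>5u/2$. Lemma 3.1 gives (3), because $(5/2)^2>6$. ∎

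### 3.2 Kendall's Tau and Spearman's Rho with Missing Values

The second assertion below is Theorem 1 of [11] when $\hat S=\hat S^\tau$. When $\hat S=\hat S^\rho$, it is Theorem 2 of [11] without the condition on $n$. (The superscript $\tau$ in that theorem is a misprint for $\rho$.)

**Theorem 1** *Let $(\hat S,\kappa)$ be $(\hat S^\tau,\pi)$ or $(\hat S^\rho,4\pi)$. For all $n\ge1$ and $u>0$,*
$$\mathbb P\big(\|\hat S-\Sigma^0\|_\infty>\kappa u\big)\le p^2\exp\Big(-\frac{\mu u^2}{1+u^2}\Big). \tag{4}$$
*In particular, for all $m>0$ and $0<\epsilon<1$, the bound*
$$\|\hat S-\Sigma^0\|_\infty\le\frac{\kappa}{1-\delta}\sqrt{\frac{m+2}{1-\epsilon}}\sqrt{\frac{\log p}{n}} \tag{5}$$
*holds with probability at least $(1-p^{-m})(1-\eta)$, where $\eta=\exp\big(-(\epsilon^2(1-\delta)^2n/2-2\log p)\big)$.*

*Proof:* Put $v=u^2/(1+u^2)$, so that $e^{-u^2}\le1/(1+u^2)=1-v$. Average (3) over $B$. Since $n_{jk}$ is binomial with mean $\mu$,
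$$\mathbb P\big(|\hat S_{jk}-\Sigma^0_{jk}|>\kappa u\big)\le2\,\mathbb E(1-v)^{n_{jk}}=2\Big(1-\frac{\mu v}{n}\Big)^n\le2e^{-\mu v}.$$
Summing over the pairs $j<k$ proves (4).

For (5), take $u^2=(m+2)\log p/((1-\epsilon)\mu)$. Either $v>\epsilon$, or $v=(1-v)u^2\ge(1-\epsilon)u^2$. So by (4), the bound (5) fails with probability at most
$$\max\{p^{-m},\,p^2e^{-\epsilon\mu}\}\le\max\{p^{-m},\eta\}. \tag{6}$$
If $\eta\le1$, then $1-\max\{p^{-m},\eta\}\ge(1-p^{-m})(1-\eta)$. If $\eta>1$, the claim is vacuous. ∎

The left side of (6) improves the exponent $\epsilon^2\mu/2$ of [11] to $\epsilon\mu$. One can also dispense with $\epsilon$. If $L=(m+2)\log p<\mu$, then (4) gives $\|\hat S-\Sigma^0\|_\infty\le\kappa\sqrt{L/(\mu-L)}$ with probability at least $1-p^{-m}$.

### 3.3 Plug-in CLIME Estimator

The passage to the precision matrix $\Omega^0=(\Sigma^0)^{-1}$ is the same as in [11]. It quotes a deterministic result of [1], which plays no part in the proof above.

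CLIME minimizes $\sum_{jk}|\Omega_{jk}|$ subject to $\|\hat S\Omega-\mathbf I\|_\infty\le\lambda_n$. The estimate $\hat\Omega$ then keeps the entry of smaller magnitude from each symmetric pair. Let $\|\Omega^0\|_{L_1}$ be the largest absolute column sum, and suppose $\max_j\sum_k|\Omega^0_{jk}|^q\le s_0$ for some $0\le q<1$. The result of [1], restated as Theorem 3 in [11], says that if $\lambda_n\ge\|\Omega^0\|_{L_1}\|\hat S-\Sigma^0\|_\infty$, then
$$\|\hat\Omega-\Omega^0\|_\infty\le\gamma,\qquad\|\hat\Omega-\Omega^0\|_2\le Cs_0\gamma^{1-q},\qquad\frac1p\|\hat\Omega-\Omega^0\|_F^2\le Cs_0\gamma^{2-q}.$$
Here $\gamma=4\|\Omega^0\|_{L_1}\lambda_n$ and $C=2(1+2^{1-q}+3^{1-q})$. These bounds therefore hold with the probability in Theorem 1 whenever $\lambda_n$ is at least $\|\Omega^0\|_{L_1}$ times the right side of (5).

## 4 Comparison with the Original Analysis

Table 1 lists what replaces each part of the original proof. Numbers in the middle column refer to [11].

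Table 1: The two proofs, step by step.

| Task | Proof in [11] | Present proof |
|---|---|---|
| The two estimators | Separate arguments | One formula, with $d=2$ or $3$ |
| Concentration | Hoeffding's U-statistic inequality, cited | Lemma 3.1, proved |
| Fluctuation of Spearman's rho | Two U-statistics with a tuned weight, (14)–(21) | The same lemma, with no splitting |
| Bias of Spearman's rho | Exact mean formula, cited and inverted, (22)–(24) | A count of tuples with a repeated entry |
| Small $n_{jk}$ | A threshold, a conditioning event and a condition on $n$, (25)–(32) | The tail bound is trivially true |
| Random $n_{jk}$ | A Chernoff lemma and nested probabilities, (7)–(9), (12)–(13) | One binomial expectation |

Most of the saving is for Spearman's rho. For Kendall's tau, the saving is the last row.

Lemma 3.1 also settles a small point about constants. Hoeffding's two-sided inequality for a U-statistic of order $d$ has a leading factor $2$ and has $\lfloor N/d\rfloor$ in the exponent. Displays (11) and (20) of [11] omit the factor and use $N/d$. Lemma 3.1 has no floor, and summing over $j<k$ absorbs the factor. The constants $\pi$ and $4\pi$ are thus valid as originally stated.

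## 5 Conclusions

We have proved the convergence rate of both DoPinG estimators with one argument. Each estimator is a scaled sine of an average of signs, and its error has the tail bound $2e^{-n_{jk}u^2}$ for every pattern of missing values. Averaging this bound over the pattern gives the theorems of [11] for all $n\ge1$, with the same constants and a smaller failure probability.
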